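# Model-Targeted Poisoning Attacks with Optimal Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-targeted poisoning attack adds points to a training set so that the learner returns nearly a prescribed model. For convex learners, Suya et al. (2021) showed that a greedy attack comes within loss-based distance $O((\Delta+\log T)/T)$ of the target using at most $T$ points, where $\Delta$ grows linearly with the size of the clean set. We improve both terms and determine the optimal dimension-free rates. With a known budget, an exchange attack converges at rate $1/T$. It reaches distance $\epsilon$ with only $O(1/\epsilon)$ more points than the certified lower bound for inducing the target exactly. In the incremental setting of Suya et al., where the budget is unknown, we attain the rate $\log T/(T\log\log T)$. If every prefix of the poisoning sequence must be good, the rate is $\log T/T$. All three rates have matching lower bounds against arbitrary attacks, and the greedy attack attains neither of the first two. Our attacks use the same two subroutines as the greedy attack, a nearly linear number of times.

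## 1 Introduction

A learner that accepts training examples from outsiders gives them some control over its model. An *objective-driven* poisoning attack uses this control to optimize a measure of damage, such as test error. A *model-targeted* attack first fixes a model that serves the adversary's purpose, and then looks for examples that induce it. Because the target can encode many purposes, one guarantee for model-targeted attacks covers many threats.

Suya et al. (2021) gave such a guarantee for convex learners. Their *greedy attack* repeatedly trains a model and adds the point on which that model's loss most exceeds the target's. One of its first $T$ models is within distance

$$\frac{\Delta+O(\kappa\log T)}{\gamma T} \tag{1}$$

of the target. Here $\Delta$ is the target's total excess regularized loss on the $N$ clean points, $\kappa$ depends on the Lipschitz and strong convexity constants, and $\gamma$ depends on the target.

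This bound leaves two questions. First, $\Delta$ is of order $N$ for a target at constant distance from the clean model. The bound therefore asks for order $N/\epsilon$ points to reach distance $\epsilon$, which can be far above the lower bound $n^*$ that Suya et al. prove for inducing the target exactly. Can this gap be closed? Second, is the logarithm due to the analysis, to the algorithm, or to the problem?

**Contributions.** We answer both questions. Our first attack exchanges poisoning points instead of only adding them. It reaches distance $\epsilon$ with $\lceil n^*+2\kappa/(\gamma\epsilon)\rceil$ points, so the cost of accuracy no longer scales with $N$ (Theorem 1). The greedy attack has no such guarantee (Proposition 1).

Our second attack is incremental, like the greedy attack, and replaces $\log T$ in (1) by $\log T/\log\log T$ (Theorem 2). We also obtain a guarantee for every prefix (Theorem 3) and matching lower bounds (Theorem 4). For fixed $N$ and $\gamma$ and large $T$, the resulting worst-case distances are as follows, in units of $\kappa/\gamma$.

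| Setting | Suya et al. | Optimal rate |
|---|---|---|
| Known budget | $O(\log T/T)$ | $\Theta(1/T)$ |
| Unknown budget, best prefix | $O(\log T/T)$ | $\Theta(\log T/(T\log\log T))$ |
| Unknown budget, every prefix | not proved | $\Theta(\log T/T)$ |

## 2 Problem Setup

Examples are pairs $z=(x,y)\in\mathcal Z=\mathcal X\times\mathcal Y$, and datasets are finite multisets. Models lie in a closed convex set $\Theta\subseteq\mathbb R^d$ equipped with a norm. On a nonempty dataset $S$, the learner returns

$$\theta(S)=\arg\min_{\theta\in\Theta}\ \frac1{|S|}\sum_{z\in S}l(\theta;z)+C_R R(\theta).$$

We assume that each $l(\cdot;z)$ is nonnegative, convex and $G$-Lipschitz, and that each $l(\cdot;z)+C_RR$ is continuous and $\lambda$-strongly convex. The strong convexity may come from the loss or from the regularizer. Throughout,

$$\kappa=2G^2/\lambda .$$

The clean set $\mathcal D_c$ has $N\ge1$ points. The target $\theta_p$ is *attainable*: it equals $\theta(W)$ for some dataset $W$, which the adversary need not know. The adversary adds a set $\mathcal D_p$ and induces the model $\theta(\mathcal D_c\cup\mathcal D_p)$.

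**Threat Model.** Following Suya et al., the adversary knows the clean set and the learner, and can only add points. Our attacks use the constant $\kappa$ and the two subroutines of the greedy attack. One trains a model. The other, given $\theta$, returns a maximizer of $l(\theta;z)-l(\theta_p;z)$ over $z$, which we assume exists.

For a sequence of poisoning points, let $\theta_t$ be the model induced by the first $t$ of them. We distinguish three guarantees.

1. *Known budget.* The adversary is told $T$ and chooses at most $T$ points.
2. *Best prefix.* The adversary produces one sequence. For every $T$, some $\theta_t$ with $t\le T$ must be close to the target. This is the guarantee proved by Suya et al.
3. *Every prefix.* The adversary produces one sequence. For every $T$, the model $\theta_T$ must be close to the target.

## 3 Related Work

Mei and Zhu (2015) formulated poisoning with a target model, and Koh et al. (2022) developed the KKT attack for it. Liu and Zhu (2016) studied exact teaching sets for particular linear learners. Lu et al. (2023) characterized when a poisoning *distribution* can make the target stationary, with explicit thresholds for linear models. Recent optimization approaches address attack objectives at a fixed budget (Sosnin et al., 2026; Costa et al., 2026). To our knowledge, (1) remains the best general convergence guarantee in loss-based distance. Its online learning argument builds on the min-max attack of Steinhardt et al. (2017). Our quantity $\Delta(n)$ below is their min-max bound applied to loss differences.

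Exchange methods are classical in experimental design (Fedorov, 1972; Madan et al., 2019). The closest precedent for our first attack is the use of additions and removals to build optimal coresets (Bădoiu and Clarkson, 2008; Clarkson, 2010), and we borrow that idea. Those constructions can optimize the weights of their points. Ours must use unit weights and must keep the clean points.

In strongly convex optimization, a factor $\log T$ can be removed by suffix averaging (Rakhlin et al., 2012) or by growing epochs (Hazan and Kale, 2014). A poisoning adversary cannot make the learner average models or discard data. For the last iterate of subgradient descent, Shamir and Zhang (2013) proved logarithmic upper bounds, and we adapt their argument in Theorem 3. These bounds are tight for the standard step sizes (Harvey et al., 2019), while knowing the horizon removes the logarithm (Jain et al., 2019). Kornowski and Shamir (2026) showed that every horizon-free step size schedule loses an unbounded factor, and arXiv:2612.41420 treats the strongly convex case. Those lower bounds concern the last iterate of one method. Ours apply to all data sequences and also cover the best prefix.

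## 4 Poisoning Attacks with Optimal Convergence

We first describe the attacks (Section 4.1), then state their guarantees (Section 4.2) and the lower bounds (Section 4.3). Full proofs are in Appendices A and B.

### 4.1 Model-Targeted Poisoning with Exchanges

Define the regularized loss difference and its maximum by

$$f_z(\theta)=l(\theta;z)-l(\theta_p;z)+C_R\big(R(\theta)-R(\theta_p)\big),\qquad \Phi(\theta)=\max_z f_z(\theta).$$

The greedy attack adds a maximizer of $f_z(\theta_t)$ at each step. A point that was useful early can later work against the adversary. Algorithm 1 therefore keeps a block of $m$ candidates and replaces the least useful one until all of them are nearly maximizers.

> **Algorithm 1: Exchange$(S,m)$**
>
> **Input:** a nonempty dataset $S$ and an integer $m\ge1$. **Output:** $m$ poisoning points.
>
> 1. Let $P$ be any multiset of $m$ points.
> 2. Train $\theta=\theta(S\cup P)$.
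> 3. Find $z^+\in\arg\max_{z\in\mathcal Z}f_z(\theta)$ and $z^-\in\arg\min_{z\in P}f_z(\theta)$.
> 4. If $f_{z^+}(\theta)-f_{z^-}(\theta)\le 2\kappa/(|S|+m)$, return $P$.
> 5. Replace one copy of $z^-$ in $P$ by $z^+$ and go to Line 2.

All exchanges take place in the adversary's own simulation, and only the final block is released. Algorithm 2 releases a sequence of such blocks. When the current model is unusually good, it can serve as the best prefix for a long time, so the algorithm makes the next block long.

> **Algorithm 2: IncrementalExchange$(T_0)$**
>
> **Input:** an initial size $T_0\ge1$. **Output:** a sequence of poisoning points.
>
> 1. Set $\mathcal D_p=\mathrm{Exchange}(\mathcal D_c,T_0)$ and $k=0$.
> 2. Set $t=|\mathcal D_p|$ and $r=t\,\Phi(\theta_t)/\kappa$. If $t\ge N$, increase $k$ by one.
> 3. Set $q=2+\lfloor 7k/(1+r)\rfloor$.
> 4. Append $\mathrm{Exchange}(\mathcal D_c\cup\mathcal D_p,(q-1)t)$ to $\mathcal D_p$, in any order, and go to Line 2.

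### 4.2 Convergence of the Attacks

**Definition 1 (Loss-based distance; Suya et al., 2021).** The distance of $\theta$ to the target is $D(\theta)=\max_z\,[\,l(\theta;z)-l(\theta_p;z)\,]$. The model is *$\epsilon$-close* if $D(\theta)\le\epsilon$.

**The constant $\gamma$.** The proof of (1) bounds $\Phi$ and then uses a constant $\gamma\in(0,1]$ such that

$$\gamma D(\theta)\le\Phi(\theta)\quad\text{for every attainable }\theta. \tag{2}$$

Lemma 2 of Suya et al. asserts that such a constant always exists. Its proof takes an infimum of strict inequalities, and the assertion can fail. Take the hinge loss with $\mathcal X=[0,1]$, $\mathcal Y=\{\pm1\}$, $C_RR(\theta)=\theta^2$ and $\theta_p=1/2$. For $0\le s\le 1/2$, the model $1/2-s$ is attainable and has $D=s$ but $\Phi=s^2$.

We therefore state our upper bounds for $\Phi$, where they hold without (2). **Under (2), each bound on $\Phi$, divided by $\gamma$, is a bound on $D$.**

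**Definition 2 (Training gap and residual cost).** Let $F_S=\sum_{z\in S}f_z$. For a dataset $S$ and a real number $n\ge0$, define

$$\Gamma(S)=-\min_\theta F_S(\theta),\qquad \Delta(n)=\sup_\theta\,\{-F_{\mathcal D_c}(\theta)-n\Phi(\theta)\}.$$

The gap $\Gamma(S)$ is the amount by which the target fails to minimize the total training objective on $S$. The function $\Delta(n)$ connects the two theorems of Suya et al. At one end, $\Delta(0)=\Gamma(\mathcal D_c)$ is the constant $\Delta$ in (1). (It includes a regularizer term that appears in their proof but not in their displayed statement.) At the other end, $\Delta(n)=0$ exactly when

$$n\ \ge\ n^*:=\max\Big\{0,\ \sup_{\theta\ne\theta_p}\frac{-F_{\mathcal D_c}(\theta)}{\Phi(\theta)}\Big\}.$$

This $n^*$ is their lower bound on the number of points needed to induce $\theta_p$ exactly. It may be infinite, but $\Delta(n)$ is always nonincreasing and at most $\kappa N^2/(N+n)$ (Lemma 1).

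**Theorem 1 (Known budget).** *For $T\ge1$, $\mathrm{Exchange}(\mathcal D_c,T)$ halts after at most $8T\ln(N+T)$ exchanges. Its output $\mathcal D_p$ induces a model $\theta_{atk}$ with*

$$\Phi(\theta_{atk})\le\frac{\Delta(n)+2\kappa T/(N+T)}{T-n}\qquad\text{for every }0\le n<T.$$

*The gap $\Gamma(\mathcal D_c\cup\mathcal D_p)$ is within $2\kappa T/(N+T)$ of the infimum over all poisoning sets of size at most $T$. Moreover, whether or not (2) holds,*

$$D(\theta_{atk})\le\sqrt{\frac{\kappa(\Delta(T)+2\kappa)}{N+T}}.$$

Taking $n=n^*$ gives the following consequence.

**Corollary 1.** *Suppose that (2) holds and $n^*<\infty$. Then Algorithm 1 induces an $\epsilon$-close model for every budget $T\ge n^*+2\kappa/(\gamma\epsilon)$.*

For $x\ge1$, let $\rho(x)$ be the largest integer $j$ with $j!\le x$. By Stirling's formula, $\rho(x)\sim\ln x/\ln\ln x$.

**Theorem 2 (Best prefix).** *Run Algorithm 2. For every $T\ge T_0$, the last block boundary $t\le T$ satisfies*

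$$\Phi(\theta_t)\le 19\cdot\frac{\Delta(T_0/2)+\kappa\big(2+\rho(1+T/N)\big)}{T}.$$

*Producing the first $T$ points takes $O(T\log^2(N+T))$ subroutine calls.*

**Theorem 3 (Every prefix).** *Choose the first $T_0\ge0$ points by Algorithm 1 and all later points greedily. For every $T\ge\max\{1,2T_0\}$,*

$$\Phi(\theta_T)\le\frac{2\Delta(T_0)+4\kappa\big(1+\ln(T+2)\big)}{T}.$$

*For $T_0=0$ this applies to the greedy attack itself.*

**Remark 1.** A good $T_0$ can be found without knowing $n^*$. Simulate Algorithm 1 with budgets $T'=1,2,4,\dots$ until the training gap is at most $3\kappa$, and set $T_0=2T'$. By Theorem 1 and its proof, $\Delta(T_0/2)\le3\kappa$ and $T_0\le4\max\{1,\min\{n^*,N^2\}\}$.

**Proof idea.** The training gap serves as a potential. A greedy step lowers it by $\Phi(\theta_t)$, up to an error of $\kappa/(N+t+1)$. These errors sum to the logarithm in (1). A block produced by Algorithm 1 has total error at most $2\kappa$, whatever its length, and this gives Theorem 1.

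Doubling the block lengths would require $\log T$ blocks and restore the logarithm. Algorithm 2 uses a finer fact. Apart from the contribution of the clean data, the first $k$ values of $r$ have *sum* $O(k)$. One value may be of order $k$, but their average is bounded. The growth factors $q$ thus have geometric mean of order $k$, so only $O(\log T/\log\log T)$ blocks are needed.

**Implications of the theorems.** Theorem 1 with $n=0$ removes the logarithm from (1). Theorem 2 with $T_0=1$ improves its order under exactly the original requirements. Larger values of $n$ or $T_0$ also remove the clean-data term. This matters at moderate budgets, because $\Delta(0)\ge\frac{\lambda N}{2}\|\theta(\mathcal D_c)-\theta_p\|^2$. Suppose that this distance, $G$, $\lambda$ and $\gamma$ are constants, and that $n^*=\Theta(N)$. At $T=\lceil2n^*\rceil$, the bound (1) is of constant order, whereas Theorem 1 gives distance $O(1/N)$.

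### 4.3 Lower Bounds on the Convergence Rate

Fix $G,\lambda>0$, $N\ge1$ and $\gamma\in(0,1]$. An *instance* is a learner, a clean set and an attainable target satisfying Section 2 and (2) with these parameters. "Sufficiently large" may depend on $N$ and $\gamma$.

**Theorem 4 (Lower bounds).** *There is an absolute constant $c>0$ for which the following hold.*

*(a) For every $T\ge1$, there is an instance in which every set of at most $T$ poisoning points induces a model with*

$$D\ge c\kappa\min\Big\{\frac1{\gamma(N+T)},\ \frac1{\sqrt{N+T}}\Big\}.$$

*(b) For every sufficiently large $M$, there is an instance in which every poisoning sequence has some $T\in[\sqrt M,M]$ with*

$$\min_{t\le T}D(\theta_t)\ge\frac{c\kappa\ln T}{\gamma T\ln\ln T}.$$

*(c) For every sufficiently large $M$, there is an instance in which every poisoning sequence has some $T\in[\sqrt M,M]$ with $D(\theta_T)\ge c\kappa\ln T/(\gamma T)$.*

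*(d) For every sufficiently large $T$, there is an instance in which the greedy attack, however it breaks ties, has $\min_{t\le T}D(\theta_t)\ge c\kappa\ln T/(\gamma T)$.*

Parts (a) to (c) match Theorems 1 to 3. Part (a) also shows that the square-root bound in Theorem 1 has the optimal order in the absence of (2). Part (d) shows that no better analysis of the greedy attack can reduce the logarithm in (1).

The intuition is that the adversary must pay each time it makes the model close. In the hard instance, every point disturbs some coordinate. The points that correct these disturbances also push on one shared coordinate, and that push cannot be withdrawn. Being close at $k$ well-separated times forces distance of order $k/M$ up to time $M$. An every-prefix guarantee needs order $\log M$ such times. A best-prefix guarantee of $\beta/T$ needs order $\log M/\log\beta$ of them, which forces $\beta\log\beta=\Omega(\log M)$.

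The greedy attack also fails to achieve Corollary 1, already in two dimensions.

**Proposition 1.** *For every $N\ge1$ and $0<\epsilon<1/4$, there is a two-dimensional instance with $\gamma=1$ and $\kappa=18$ in which $N$ poisoning points induce the target exactly. On it, Algorithm 1 is $\epsilon$-close with $\lceil N+36/\epsilon\rceil$ points, while the greedy attack needs at least $N/(6\sqrt\epsilon)-N$.*

## 5 Conclusion

Exchanging candidate points brings model-targeted poisoning within an additive $O(1/\epsilon)$ of the certified lower bound for exact attainment. Not knowing the budget costs a factor $\Theta(\log T/\log\log T)$ for the best prefix and $\Theta(\log T)$ for every prefix.

These optimality statements concern guarantees that, like (1), hold uniformly over convex losses and dimensions. The instances in Theorem 4 are nonsmooth, and their dimension grows with the horizon. Particular losses may allow better rates. We have not evaluated the attacks experimentally, and, as with the greedy attack, their running time depends on the cost of maximizing a loss difference.

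## A Proofs of Convergence

We prove three lemmas before the theorems. Note that $\theta(S)$ minimizes $F_S$ and that $F_S(\theta_p)=0$. We repeatedly use quadratic growth: if $F$ is $\mu$-strongly convex and $\theta$ minimizes it on $\Theta$, then $F(\theta')\ge F(\theta)+\frac\mu2\|\theta'-\theta\|^2$ for all $\theta'\in\Theta$.

**Lemma 1.**

1. *$\Phi(\theta)\ge\frac\lambda2\|\theta-\theta_p\|^2$ for every $\theta$.*
2. *$\frac{\lambda|S|}2\|\theta(S)-\theta_p\|^2\le\Gamma(S)\le\kappa|S|$ for every nonempty $S$.*
3. *$\Delta$ is nonincreasing, $0\le\Delta(n)\le\kappa N^2/(N+n)$, and $\Delta(n)=0$ if and only if $n\ge n^*$.*
4. *$\Gamma(\mathcal D_c\cup P)\ge\Delta(T)$ whenever $|P|\le T$.*

*Proof.* Let $\theta_p=\theta(W)$, $\bar f=F_W/|W|$ and $s=\|\theta-\theta_p\|$. Quadratic growth gives $\Phi(\theta)\ge\bar f(\theta)\ge\lambda s^2/2$, which is part 1. Applied to $F_S$, it gives the lower bound in part 2.

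The regularizer cancels in $f_z-\bar f$, so this function is $2G$-Lipschitz. It vanishes at $\theta_p$. Hence

$$F_S(\theta)+n\Phi(\theta)\ge\frac{\lambda(|S|+n)}2s^2-2G|S|s\ge-\frac{\kappa|S|^2}{|S|+n}.$$

This gives the upper bounds in parts 2 and 3. The rest of part 3 follows from the definitions, since the expression defining $\Delta(n)$ vanishes at $\theta_p$ and $\Phi>0$ elsewhere. Part 4 follows from $F_P\le T\Phi$. ∎

**Lemma 2.** *Let $\theta=\theta(S)$, $z\in\mathcal Z$ and $z'\in S$. Then*

$$\Gamma(S\cup\{z\})\le\Gamma(S)-f_z(\theta)+\frac\kappa{|S|+1},$$

$$\Gamma\big((S\setminus\{z'\})\cup\{z\}\big)\le\Gamma(S)-\big(f_z(\theta)-f_{z'}(\theta)\big)+\frac\kappa{|S|}.$$

*Proof.* Suppose that $F$ is $\mu$-strongly convex with minimizer $\theta$, and that $h$ is $2G$-Lipschitz. Then

$$\min(F+h)\ge F(\theta)+h(\theta)+\min_{s\ge0}\Big(\frac\mu2s^2-2Gs\Big)=F(\theta)+h(\theta)-\frac{2G^2}\mu .$$

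For the first claim take $F=(1+1/|S|)F_S$, $h=f_z-F_S/|S|$ and $\mu=\lambda(|S|+1)$. For the second take $F=F_S$, $h=f_z-f_{z'}$ and $\mu=\lambda|S|$. In both cases the regularizer cancels in $h$. ∎

**Lemma 3.** *Let $M=|S|+m$. Then $\mathrm{Exchange}(S,m)$ makes at most $8m\ln M$ exchanges. Its output $P$ and the model $\theta=\theta(S\cup P)$ satisfy*

$$\Gamma(S\cup P)+m\Phi(\theta)\le-F_S(\theta)+\frac{2\kappa m}M. \tag{3}$$

*Proof.* In any iteration, put $g=f_{z^+}(\theta)-f_{z^-}(\theta)$. Every $z\in P$ has $f_z(\theta)\ge\Phi(\theta)-g$. Since $\Gamma(S\cup P)=-F_S(\theta)-F_P(\theta)$,

$$\Gamma(S\cup P)+m\Phi(\theta)\le-F_S(\theta)+mg. \tag{4}$$

At termination $g\le2\kappa/M$, which gives (3).

To count exchanges, let $\delta=\sup_{\theta'}\{-F_S(\theta')-m\Phi(\theta')\}\ge0$. By $F_P\le m\Phi$ and (4), we have $0\le\Gamma(S\cup P)-\delta\le mg$. Put

$$V=\Gamma(S\cup P)-\delta+2\kappa m/M .$$

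An exchange occurs only if $g>2\kappa/M$, and then $V\le2mg$. By Lemma 2, it lowers $V$ by at least $g-\kappa/M\ge g/2\ge V/(4m)$. Initially $V\le\kappa M+2\kappa m/M$ by Lemma 1, and always $V\ge2\kappa m/M$. The ratio of these bounds is $1+M^2/(2m)\le M^2$, because $M\ge2$. So there are at most $4m\ln(M^2)$ exchanges. ∎

**Proof of Theorem 1.** Lemma 3 bounds the number of exchanges. Substituting $-F_{\mathcal D_c}\le\Delta(n)+n\Phi$ into (3) gives, for $0\le n\le T$,

$$\Gamma(\mathcal D_c\cup\mathcal D_p)+(T-n)\Phi(\theta_{atk})\le\Delta(n)+\frac{2\kappa T}{N+T}. \tag{5}$$

For $n<T$, dropping the nonnegative gap proves the bound on $\Phi$. For $n=T$, comparison with part 4 of Lemma 1 proves that the gap is nearly optimal. Finally, the Lipschitz condition and part 2 of Lemma 1 give

$$D(\theta_{atk})\le G\|\theta_{atk}-\theta_p\|\le\sqrt{\kappa\,\Gamma(\mathcal D_c\cup\mathcal D_p)/(N+T)},$$

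and (5) bounds the gap by $\Delta(T)+2\kappa$. ∎

**Proof of Theorem 2.** Let $\delta=\Delta(T_0/2)$, and let $\Gamma_t$ be the training gap after $t$ poisoning points. For a block boundary $t$, let $m(t)$ be the length of the block ending there, and let $r(t)=t\Phi(\theta_t)/\kappa\ge0$. Since $q\ge2$, we have $m(t)\ge t/2$.

For the first block, (5) with $n=T_0/2$ gives

$$\Gamma_{T_0}+\frac\kappa2r(T_0)\le\delta+\frac{2\kappa\, m(T_0)}{N+T_0}.$$

For consecutive boundaries $t'<t$, (3) and $-F_S\le\Gamma(S)$ give

$$\Gamma_t+\frac\kappa2r(t)\le\Gamma_{t'}+\frac{2\kappa\, m(t)}{N+t}.$$

Sum these inequalities. The fractions $m(s)/(N+s)$ at boundaries $s<N$ total less than one, and each other fraction is less than one. At a boundary $t$, the counter $k$ after Line 2 is the number of boundaries in $[N,t]$. Therefore

$$\sum_{\text{boundaries }s\le t}r(s)\le\frac{2\delta}\kappa+4(k+1). \tag{6}$$

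Now let $t$ be the last boundary not exceeding $T$, with associated values $k$ and $q$. Since $T<qt$, the definition of $q$ and (6) give

$$T\Phi(\theta_t)\le\kappa q\,r(t)\le\kappa\big(2r(t)+7k\big)\le4\delta+\kappa(15k+8). \tag{7}$$

It remains to bound $k$. Put $j=k-1$ and suppose that $j\ge2+\delta/\kappa$. Let $t_1<\dots<t_k=t$ be the boundaries in $[N,t]$. Applying (6) at $t_j$ gives

$$\sum_{i=1}^j\big(1+r(t_i)\big)\le5j+4+\frac{2\delta}\kappa\le7j .$$

By the AM–GM inequality, $\prod_{i\le j}(1+r(t_i))\le7^j$. Since $t_{i+1}/t_i\ge7i/(1+r(t_i))$,

$$T\ge t_k\ge N\prod_{i=1}^j\frac{7i}{1+r(t_i)}\ge N\,j!\,.$$

Thus either $j<2+\delta/\kappa$ or $j\le\rho$, where $\rho=\rho(1+T/N)\ge1$. In both cases $k\le2+\delta/\kappa+\rho$. Then (7) gives $T\Phi(\theta_t)\le19\delta+\kappa(38+15\rho)$, which implies the stated bound.

The boundaries at least double, so $k\le1+\log_2T$. The first boundary after $T$ is at most $(2+7k)T$. Summing the bound of Lemma 3 over the blocks up to that boundary gives $O(T\log^2(N+T))$ calls. ∎

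**Proof of Theorem 3.** We adapt the suffix argument of Shamir and Zhang (2013). Write $\phi_t=\Phi(\theta_t)\ge0$, and let $\Gamma_t$ again be the gap after $t$ points. For $t\ge T_0$, Lemma 2 gives $\Gamma_{t+1}\le\Gamma_t-\phi_t+\kappa/(t+2)$. Hence, for $T_0\le s\le T$,

$$\sum_{t=s}^T\Big(\phi_t-\frac\kappa{t+2}\Big)\le\Gamma_s-\Gamma_{T+1}\le(T+1-s)\phi_s. \tag{8}$$

For the second inequality, evaluate the objective with $T+1$ poisoning points at $\theta_s$. Its value is at least $-\Gamma_{T+1}$ and at most $-\Gamma_s+(T+1-s)\phi_s$.

Let $K=\lfloor T/2\rfloor+1$, and let $\mu_k$ be the mean of $\phi_{T-k+1},\dots,\phi_T$. For $1\le k<K$ we have $T-k\ge T/2\ge T_0$. So (8) with $s=T-k$ gives $\mu_{k+1}\le\phi_{T-k}+2\kappa/T$, and therefore

$$k\mu_k=(k+1)\mu_{k+1}-\phi_{T-k}\le k\mu_{k+1}+2\kappa/T .$$

Divide by $k$ and sum. Since $\sum_{k\le n}1/k\le\ln(2n+1)$,

$$\phi_T=\mu_1\le\mu_K+\frac{2\kappa}T\ln(T+1).$$

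The first inequality in (8), with $s=T_0$, gives $K\mu_K\le\Gamma_{T_0}+\kappa\ln(T+2)$. Also $\Gamma_{T_0}\le\Delta(T_0)+2\kappa$, by (5) if $T_0\ge1$ and by definition if $T_0=0$. Using $K\ge T/2$ completes the proof. ∎

## B Proofs of the Lower Bounds

### B.1 The Hard Instance

We use the Euclidean norm with $R(\theta)=\frac12\|\theta\|^2$, $C_R=\lambda=1$ and $G=4$, so that $\kappa=32$. For general $G$ and $\lambda$, replace the loss by $\frac{G^2}{16\lambda}l(4\lambda\theta/G;z)$, scale $\Theta$ and $\theta_p$ by $G/(4\lambda)$, and take $C_R=\lambda$. This multiplies $D$ and $\Phi$ by $G^2/(16\lambda)=\kappa/32$.

The instance depends on integers $M\ge2$ and $k\ge1$ and on $\gamma\in(0,1]$, subject to

$$a:=\frac{\sqrt k}{8\sqrt M}\le\gamma .$$

Put $b=1/\sqrt M$ and $p=a(1/\gamma-1)$, and choose $J$ with $2^J>M$. We write $e_i$ for standard basis vectors. In $\mathbb R^J$, let

$$g_0=e_1,\qquad g_j=2e_{j+1}-e_j\quad(1\le j<J),\qquad g_J=-e_J .$$

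These vectors span $\mathbb R^J$. Comparing coordinates shows that $\sum_jc_jg_j=0$ exactly when $(c_0,\dots,c_J)$ is a multiple of $(1,1,2,4,\dots,2^{J-1})$. The entries of this vector are positive and sum to $2^J$.

Write models as $\theta=\theta_p+(\xi,w,v)$ with $(\xi,w,v)\in\mathbb R\times\mathbb R^{4M}\times\mathbb R^J$, where $\theta_p=(-p,0,0)$. Let $\Theta$ be the closed ball of radius $4$ around $\theta_p$. Labels play no role. An example is a triple $z=(i,u,j)$ with $1\le i\le4M$, $0\le j\le J$ and

$$u\in U=\{u\in\mathbb R^{4M}:\|u\|_2\le1,\ \|u\|_\infty\le b\}.$$

Its loss is $l(\theta;z)=16+p\xi+h_z(\xi,w,v)$, where

$$h_z(\xi,w,v)=a|\xi|-\frac{\|u\|_\infty}8\min\Big\{\frac\xi a,1\Big\}+\Big\langle u-e_i+\frac{\mathbf 1}{4M},w\Big\rangle+\langle g_j,v\rangle .$$

The clean set consists of any $N$ examples.

**Lemma 4.** *This construction satisfies Section 2 and (2). For any examples $z_1,\dots,z_M$, put $D_n=D(\theta(\{z_1,\dots,z_n\}))$. Then:*

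1. *$D_n\ge1/n$ for $1\le n\le M$.*
2. *Suppose that $1\le n_1<\dots<n_k\le M$, that $n_{\ell+1}\ge3n_\ell$ for $\ell<k$, and that $D_{n_\ell}<1/(8\sqrt M)$ for all $\ell$. Then $D_n\ge k/(64\gamma M)$ for $n_k\le n\le M$.*

*Proof.* **Validity of the instance.** Each loss is convex. Its Lipschitz constant in $\xi$ is at most $p+a+b/(8a)=a/\gamma+1/\sqrt k\le2$. Its constants in $w$ and $v$ are at most $2$ and $\sqrt5$. So $l(\cdot;z)$ is $4$-Lipschitz, and the same holds for $h_z$. Since $l(\theta_p;z)=16$, the loss is nonnegative on $\Theta$. Maxima over $z$ exist by compactness.

Expanding the regularizer gives

$$f_z=h_z+\tfrac12\|(\xi,w,v)\|^2 .$$

Take each example $(i,0,j)$ with multiplicity $c_j$, where $(c_0,\dots,c_J)=(1,1,2,\dots,2^{J-1})$. The average of $f_z$ over this dataset is $a|\xi|+\frac12\|(\xi,w,v)\|^2$. Hence $\theta_p$ is attainable.

Let $H=\max_zh_z$, and define

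$$A(w)=\max_{u\in U}\Big(\langle u,w\rangle-\frac{\|u\|_\infty}8\Big),\qquad B(v)=\max_j\langle g_j,v\rangle .$$

Taking $u=0$ shows that $A\ge0$. The $g_j$ span and have a strictly positive combination equal to zero, so $B(v)>0$ for $v\ne0$. Choosing $i$ to minimize $w_i$ gives

$$H\ge a|\xi|+A(w)+B(v).$$

Therefore $D=p\xi+H\le(1+p/a)H=H/\gamma\le\Phi/\gamma$, which is (2). For $\xi\ge0$ we also obtain

$$D\ge a\xi/\gamma+A(w)+B(v). \tag{9}$$

**The trained models.** Write $z_s=(i_s,u_s,j_s)$ and $\sigma_n=\sum_{s\le n}\|u_s\|_\infty$. The functions $h_z$ are $4$-Lipschitz, so the unconstrained minimizer of $\sum_{s\le n}f_{z_s}$ lies in $\Theta$. The objective separates over the three components. Its minimizer $(\xi_n,w_n,v_n)$ has

$$nw_n=\sum_{s\le n}\Big(e_{i_s}-\frac{\mathbf 1}{4M}-u_s\Big),\qquad nv_n=-\sum_{s\le n}g_{j_s},$$

and $\xi_n$ minimizes $n(\xi^2/2+a|\xi|)-(\sigma_n/8)\min\{\xi/a,1\}$.

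This last function decreases for $\xi<0$ and increases for $\xi>a$. So $0\le\xi_n\le a$, and (9) applies. On $(0,a)$ its derivative is $n(\xi+a)-\sigma_n/(8a)$, which is negative if $\sigma_n\ge16Ma^2=k/4$. In that case $\xi_n=a$, so

$$\sigma_n\ge k/4\quad\Longrightarrow\quad D_n\ge\frac{a^2}\gamma=\frac k{64\gamma M}. \tag{10}$$

**Part 1.** A nonempty multiset of the $g_j$ that sums to zero has at least $2^J>M$ elements. So $nv_n$ is a nonzero integer vector, and $B(nv_n)$ is a positive integer. By (9), $D_n\ge B(v_n)\ge1/n$.

**Part 2.** Suppose that $D_n<b/8$, so that $A(w_n)<b/8$ by (9). For a nonempty set $I$ of at most $M$ coordinates, both vectors $\pm b\mathbf 1_I$ lie in $U$. It follows that

$$|\langle\mathbf 1_I,nw_n\rangle|\le n/4. \tag{11}$$

Set $n_0=0$, $w_0=0$ and $\sigma_0=0$, so that (11) holds at each of $n_0,\dots,n_k$. Fix $1\le\ell\le k$, and put $n=n_\ell$, $n'=n_{\ell-1}$ and $I=\{i_s:n'<s\le n\}$. Then $|I|\le n-n'\le M$. For $n'<s\le n$,

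$$\Big\langle\mathbf 1_I,\ e_{i_s}-\frac{\mathbf 1}{4M}-u_s\Big\rangle\ge\frac34-(n-n')\|u_s\|_\infty .$$

Summing over $s$, and then using (11) and $n\ge3n'$, gives

$$(n-n')\Big(\frac34-(\sigma_n-\sigma_{n'})\Big)\le\langle\mathbf 1_I,nw_n-n'w_{n'}\rangle\le\frac{n+n'}4\le\frac{n-n'}2 .$$

Thus $\sigma_{n_\ell}-\sigma_{n_{\ell-1}}\ge1/4$ for every $\ell$, and $\sigma_{n_k}\ge k/4$. Since $\sigma_n$ is nondecreasing, (10) proves part 2. ∎

### B.2 Proof of Theorem 4

List the clean points first and the poisoning points after them, so that $D(\theta_t)=D_{N+t}$. Extend any list shorter than $M$ arbitrarily.

**Part (a).** Take $M=N+T$ and $k=1$, and build the instance with $\gamma'=\max\{\gamma,1/(8\sqrt M)\}$. Since $\Phi\ge0$, it also satisfies (2) with $\gamma$. For each $n\le M$, either $D_n\ge1/(8\sqrt M)$ or part 2 of Lemma 4 applies with $n_1=n$. In both cases

$$D_n\ge\frac1{64\gamma'M}=\min\Big\{\frac1{64\gamma M},\frac1{8\sqrt M}\Big\}.$$

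In the remaining parts, let $M$ be large, $M_0=\lceil M^{2/3}\rceil$ and $\beta=k/(64\gamma)$. We will choose $k=O(\log M)$ tending to infinity. Then $a\le\gamma$, $1\le\beta\le M^{1/12}$ and $\beta/M_0<1/(8\sqrt M)$. Also, for every $n\in[M_0,M]$, the budget $T=n-N$ satisfies $T\ge n/2\ge\sqrt M$.

**Part (b).** Take $k=\lfloor\ln M/(4\ln\ln M)\rfloor$ and $q=\lceil3\beta\rceil$. For large $M$ we have $3\le q\le\ln M$, so $q^k\le M^{1/4}$.

Suppose that for every integer $n\in[M_0,M]$ there is an $n'\in[N,n]$ with $D_{n'}<\beta/n$. By part 1 of Lemma 4, such an $n'$ exceeds $n/\beta$. Apply this at $s_\ell=q^{\ell-1}M_0\le M^{11/12}$ for $\ell=1,\dots,k$. We obtain times $n_\ell\in(s_\ell/\beta,s_\ell]$ with

$$D_{n_\ell}<\frac1{8\sqrt M},\qquad n_{\ell+1}>\frac{qs_\ell}\beta\ge3n_\ell .$$

Apply it once more at $n=M$. This gives a time $n'>M/\beta\ge M^{11/12}\ge n_k$ with $D_{n'}<\beta/M$, contradicting part 2 of Lemma 4.

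Hence some $n\in[M_0,M]$ has $D_{n'}\ge\beta/n$ for all $n'\in[N,n]$. With $T=n-N$, this gives $\min_{t\le T}D(\theta_t)\ge k/(128\gamma T)$. The claim follows because $\sqrt M\le T\le M$.

**Part (c).** Take $k=\lfloor\frac14\log_3M\rfloor$ and $n_\ell=3^{\ell-1}M_0\le M^{11/12}$ for $\ell=1,\dots,k$. Suppose that $D_n<\beta/n$ for every integer $n\in[M_0,M]$. Then these times satisfy the hypotheses of part 2 of Lemma 4, so $D_M\ge\beta/M$, a contradiction. Hence some $T=n-N$ with $n\in[M_0,M]$ has $D(\theta_T)\ge k/(128\gamma T)$.

**Part (d).** Use the instance and the times of part (c), with $M=N+T$. By Theorem 3 with $T_0=0$, and since $\Delta(0)\le\kappa N$, the greedy attack has

$$D_{n_\ell}=O\Big(\frac{N+\ln M}{\gamma M^{2/3}}\Big)<\frac1{8\sqrt M}$$

for large $M$. Part 2 of Lemma 4 gives $D_n\ge\beta/M$ for $n_k\le n\le M$. For $n<n_k$, part 1 gives $D_n\ge M^{-11/12}\ge\beta/M$. So every prefix has distance at least $k/(64\gamma M)$. ∎

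### B.3 Proof of Proposition 1

Let $a=\sqrt\epsilon$, $\theta=(w,\xi)$, $\theta_p=0$ and $C_RR(\theta)=\frac12\|\theta\|^2$. Let $\Theta$ be the closed Euclidean disk of radius $3$ around the origin. There are three examples, with losses $9+h_i$, where

$$h_1=-w+a|\xi|,\qquad h_2=w+a|\xi|,\qquad h_3=2w-\xi+a|\xi| .$$

These losses are convex, $3$-Lipschitz and nonnegative on $\Theta$, so we may take $\kappa=18$. Since $\Phi=D+\frac12\|\theta\|^2$, condition (2) holds with $\gamma=1$.

The clean set consists of $N$ copies of example 1. Adding $N$ copies of example 2 induces $\theta_p$ exactly. So the target is attainable, and $n^*\le N$ by parts 3 and 4 of Lemma 1. Corollary 1 now gives the claim about Algorithm 1.

Training on $n_i$ copies of example $i$, with $n=n_1+n_2+n_3$, gives

$$w=\frac{n_1-n_2-2n_3}n,\qquad \xi=\max\Big\{0,\frac{n_3}n-a\Big\}.$$

Suppose that the greedy attack has added $t<N/3$ points, all equal to example 3. Then $w=(N-2t)/(N+t)$ exceeds both $\xi$ and $1/4$. So $D\ge w>\epsilon$, and example 3 is again the unique maximizer of the loss difference. By induction, no time $t<N/3$ is $\epsilon$-close, and $n_3\ge N/3$ at every time $t\ge N/3$.

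At such a later time, if $N+t<N/(6a)$, then $\xi>a$. This gives $D\ge\max\{h_1,h_2\}\ge a\xi>\epsilon$. The greedy attack therefore needs at least $N/(6\sqrt\epsilon)-N$ points. ∎
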